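\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{thm}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[]{Detecting localized eigenstates \\ by the pigeonhole principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A \in \mathbb{R}^{n \times n}$ be symmetric with eigenvalues
$|\lambda_1| \geq \dots \geq |\lambda_n|$. Suppose that each of the first $k$
eigenvectors has at least half of its mass on an interval of at most
$\mathcal{J}$ sites and decays exponentially away from it. Lu and Steinerberger
proved that a superlevel set of
$$ f_{\alpha}(m) = \log \| A^{\alpha} e_m \|_{\ell^2} $$
meets all of these intervals and stays within an explicit distance of their
union, provided $|\lambda_k/\lambda_{k+1}|^{\alpha} \geq 16 \sqrt{\mathcal{J} n}$.
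We give a simpler proof: after rescaling $A$, both assertions are read off from
one identity by the pigeonhole principle. The proof gives a smaller distance and
only needs $|\lambda_k/\lambda_{k+1}|^{\alpha} \geq 2e \sqrt{\mathcal{J}}$. This
condition does not involve $n$ and is optimal up to a factor of $\sqrt{2}$.
\end{abstract}
\maketitle

\section{Introduction and Main Idea}

\subsection{Introduction}
We consider the problem of finding the sites at which the eigenvectors of a
symmetric matrix concentrate, without computing the eigenvectors. Concentration
of this kind is a basic feature of disordered media \cite{anderson}, and it can
be located by means of the landscape function of Filoche and Mayboroda
\cite{fil}, by smoothing the potential \cite{lms}, or by a complex perturbation
of the operator \cite{ovall}. Lu and Steinerberger \cite{LS} proposed to use
the column norms of a power of the matrix, and they proved that this works when
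the leading eigenvectors are exponentially localized and separated from the
others by a spectral gap. Their method is compared with other ways of starting
an eigensolver in \cite{altmann}, and a closely related quantity appears in
\cite{herviou}.

This note gives a simpler proof of their theorem. The proof in
\cite[Section 5]{LS} is the only earlier one we know of, and it is already
elementary. We keep its lower bound and replace its longer half, the estimate
away from the regions of localization, by an observation about signs.

\subsection{Main idea}
We write $e_1, \dots, e_n$ for the standard basis of $\mathbb{R}^n$ and use the
convention $\log 0 = -\infty$.

\begin{definition}[Lu and Steinerberger \cite{LS}]
For $A \in \mathbb{R}^{n \times n}$, $\alpha \in \mathbb{N}$ and
$1 \leq m \leq n$, let
$$ f_{\alpha}(m) = \log \| A^{\alpha} e_m \|_{\ell^2}. $$
\end{definition}

If $A$ has orthonormal eigenvectors $\phi_l$ with eigenvalues $\lambda_l$, then
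$\|A^{\alpha} e_m\|_{\ell^2}^2$ is an average of the numbers
$\lambda_l^{2\alpha}$ with weights $\phi_l(m)^2$. Multiplying $A$ by a constant
only moves the graph of $f_{\alpha}$ up or down, so we may arrange that the
first $k$ eigenvectors are stretched by $A$ and the others are not. Now ask by
how much the average exceeds $1$. Only the $k$ stretched directions can
contribute positively. If the excess is at least $1$, then one of them
contributes at least $1/k$, and this eigenvector cannot be localized far from
$m$.

The argument in \cite{LS} bounds $\|A^{\alpha} e_m\|_{\ell^2}^2$ by two error
terms, one for each part of the spectrum. It then separates them under a square
root, requires each to be at most an eighth of the peak height, and solves the
two resulting inequalities. None of these steps is needed here: the lower part
of the spectrum is discarded because of its sign, and the bound on the distance
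is the logarithm of a single term.

The eigenvector expansion and the lower bound at a peak of $\phi_i$ are taken
from \cite{LS}. Subtracting a threshold from the eigenvalues and dropping the
nonpositive terms is a classical device, familiar from the proof of Ky Fan's
maximum principle \cite{fan}. Our contribution is to combine it with a scaling
that absorbs the constants. The proof uses no result from either paper.

\section{Statement of Main Result}

Fix $1 \leq k < n$. The assumptions are those of \cite{LS}.
\begin{enumerate}
\item There is an orthonormal basis $\phi_1, \dots, \phi_n$ of $\mathbb{R}^n$
with $A \phi_l = \lambda_l \phi_l$ and
$$ |\lambda_1| \geq |\lambda_2| \geq \dots \geq |\lambda_n|. $$
\item For each $i \leq k$ there is an interval $J_i \subset \{1, \dots, n\}$
with
$$ \sum_{x \in J_i} \phi_i(x)^2 \geq \frac{1}{2}. $$
We let $\mathcal{J} = \max_{i \leq k} |J_i|$, where $|J_i|$ is the number of
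elements of $J_i$.
\item There is a $\beta > 0$ such that, for all $i \leq k$ and all $m$,
$$ |\phi_i(m)| \leq e^{-\beta \dist(m, J_i)}. $$
\end{enumerate}
Any condition on $|\lambda_k / \lambda_{k+1}|$ is understood to include
$\lambda_k \neq 0$; the ratio is $+\infty$ if $\lambda_{k+1} = 0$.

\begin{thm}
Assume \textup{(1)--(3)}, let $\alpha \in \mathbb{N}$ satisfy
$$ \left| \frac{\lambda_k}{\lambda_{k+1}} \right|^{\alpha} \geq 2e\sqrt{\mathcal{J}}, $$
and set $y = \alpha \log |\lambda_k| - \frac{1}{2} \log (2 \mathcal{J})$.
\begin{enumerate}
\item[(a)] For every $i \leq k$ there is an $x \in J_i$ with
$f_{\alpha}(x) \geq y$.
\item[(b)] If $f_{\alpha}(m) \geq y - 1$, then for some $i \leq k$
$$ \dist(m, J_i) \leq \frac{1}{\beta} \left( \log \left( 2e \sqrt{k \mathcal{J}} \right)
+ \alpha \log \left| \frac{\lambda_i}{\lambda_k} \right| \right). $$
\end{enumerate}
\end{thm}

The theorem of Lu and Steinerberger assumes
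$|\lambda_k/\lambda_{k+1}|^{\alpha} \geq 16 \sqrt{\mathcal{J} n}$. It asserts
that there is a $y$ for which (a) holds and for which $f_{\alpha}(m) \geq y-1$
implies
$$ \dist\left(m, \bigcup_{i=1}^{k} J_i\right) \leq \frac{1}{\beta}
\left( \log \left( 16 \sqrt{k \mathcal{J}} \right)
+ \alpha \log \left| \frac{\lambda_1}{\lambda_k} \right| \right). $$
Since $2e < 16$ and $|\lambda_i| \leq |\lambda_1|$, it is contained in the
statement above. We add a few comments.
\begin{itemize}
\item The number $\alpha$ of multiplications that is required depends only on
the gap and on $\mathcal{J}$. The factor $\sqrt{n}$ disappears because the
weights $\phi_l(m)^2$ sum to $1$, a fact that would also remove it from the
argument in \cite{LS}.
\item Each interval has its own radius. A very large $|\lambda_1|$ enlarges the
neighborhood of $J_1$ and does not affect the others.
\item No property of intervals or of the distance is used beyond (2) and (3).
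As in \cite{LS}, the $J_i$ may be arbitrary sets of sites, for instance in a
graph.
\item If $H$ is real, symmetric and invertible, $A = H^{-1}$ and $\alpha = 1$,
then $e^{f_{\alpha}}$ is the $\mathcal{L}^2$-landscape of Herviou and Bardarson
\cite{herviou}. The theorem thus applies to that function whenever $H^{-1}$
satisfies (1)--(3) and the gap condition with $\alpha = 1$.
\end{itemize}

\section{An Example}

The theorem fails, for every choice of $y$, if $2e$ is replaced by $\sqrt{2}\,e$
in the gap condition. Fix $\mathcal{J}, \alpha \in \mathbb{N}$, let
$n > 2\mathcal{J}$, and define $\rho \in (0,1)$ by
$\rho^{-\alpha} = e \sqrt{2\mathcal{J}}$. Consider
$$ A = \phi_1 \phi_1^{\top} + \rho\, e_n e_n^{\top}, \qquad
\phi_1 = \frac{e_1 + \dots + e_{2\mathcal{J}}}{\sqrt{2\mathcal{J}}}. $$
Then $\lambda_1 = 1$ and $\lambda_2 = \rho$, and (1)--(3) hold with $k = 1$,
$J_1 = \{1, \dots, \mathcal{J}\}$ and $\beta = \log(2\mathcal{J})/(2\mathcal{J})$.
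We have
$$ f_{\alpha} = -\tfrac{1}{2} \log (2\mathcal{J}) \quad \mbox{on } J_1,
\qquad f_{\alpha}(n) = \alpha \log \rho = -\tfrac{1}{2} \log (2\mathcal{J}) - 1. $$
Hence any $y$ satisfying (a) also satisfies $f_{\alpha}(n) \geq y - 1$. But
$\dist(n, J_1) = n - \mathcal{J}$ is arbitrarily large, while the bound in (b)
does not depend on $n$.

\section{Proof}

\begin{proof}[Proof of the Theorem]
Multiplying $A$ by $c > 0$ adds $\alpha \log c$ to both $f_{\alpha}$ and $y$, so
we may assume $|\lambda_k|^{\alpha} = 2e\sqrt{\mathcal{J}}$. Then
$e^{2y} = 2e^2$, and the gap condition says that $|\lambda_l| \leq 1$ for
$l > k$. Parseval's identity for $A^{\alpha} e_m$ and for $e_m$ gives
$$ e^{2 f_{\alpha}(m)} = \sum_{l=1}^{n} \lambda_l^{2\alpha} \phi_l(m)^2
= 1 + \sum_{l=1}^{n} \left( \lambda_l^{2\alpha} - 1 \right) \phi_l(m)^2. $$

(a) By (2), some $x \in J_i$ has $\phi_i(x)^2 \geq 1/(2\mathcal{J})$. At $m = x$,
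the $i$-th term of the first sum is already at least
$\lambda_k^{2\alpha}/(2\mathcal{J}) = e^{2y}$.

(b) If $f_{\alpha}(m) \geq y - 1$, the second sum is at least $e^{2y-2} - 1 = 1$.
Only its first $k$ terms can be positive, so one of them, say the $i$-th, is at
least $1/k$. By (3),
$$ \frac{1}{k} \leq \lambda_i^{2\alpha} e^{-2\beta \dist(m, J_i)}
= \left( 2e\sqrt{\mathcal{J}} \left| \frac{\lambda_i}{\lambda_k} \right|^{\alpha}
e^{-\beta \dist(m, J_i)} \right)^2, $$
and taking logarithms gives (b).
\end{proof}

\begin{thebibliography}{9}

\bibitem{altmann} R. Altmann and D. Peterseim, Localized computation of
eigenstates of random Schr\"odinger operators, SIAM J. Sci. Comput. 41 (2019),
B1211--B1227.

\bibitem{anderson} P. W. Anderson, Absence of diffusion in certain random
lattices, Phys. Rev. 109 (1958), 1492--1505.

\bibitem{fan} K. Fan, On a theorem of Weyl concerning eigenvalues of linear
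transformations. I, Proc. Natl. Acad. Sci. USA 35 (1949), 652--655.

\bibitem{fil} M. Filoche and S. Mayboroda, Universal mechanism for Anderson and
weak localization, Proc. Natl. Acad. Sci. USA 109 (2012), 14761--14766.

\bibitem{herviou} L. Herviou and J. H. Bardarson, $\mathcal{L}^2$ localization
landscape for highly-excited states, arXiv:2004.02903.

\bibitem{lms} J. Lu, C. Murphey and S. Steinerberger, Fast localization of
eigenfunctions via smoothed potentials, J. Sci. Comput. 90 (2022), article 38.

\bibitem{LS} J. Lu and S. Steinerberger, Detecting localized eigenstates of
linear operators, Res. Math. Sci. 5 (2018). We refer to the version
arXiv:1709.03364.

\bibitem{ovall} J. S. Ovall and R. Reid, An algorithm for identifying
eigenvectors exhibiting strong spatial localization, arXiv:2105.14299.

\end{thebibliography}

\end{document}
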